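# Online Combinatorial Optimization with Group Fairness Constraints against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that promises every demographic group a minimum reward cannot count on stationary demand. Golrezaei, Niazadeh, Patel and Susan showed how to keep such promises, up to a factor $\gamma$ and an additive slack, using a $\gamma$-no-regret oracle for the single-group problem. Their theorem needs rewards with a fixed conditional mean, and they left both the adaptive adversary and the removal of the slack open. We address both with the same black box.

Suppose that some distribution chosen in hindsight gives each of $L$ groups average reward at least $\tau\in(0,1)$, and let $k=\lceil\tau/(1-\tau)\rceil$. With average $\gamma$-regret $\lambda\in(0,1]$, our algorithm gives every group $\Omega_\tau(\gamma(\lambda/L)^{1/k})$ against any adaptive adversary, up to vanishing terms. For $\gamma=1$ this trade-off is optimal. When only fairness matters, we determine the best guarantee within an absolute constant for all $\tau$ and $L$. It is exactly $\tau L^{-1/k}$ when $\tau=k/(k+1)$ and $L$ is a $k$-th power. In the original stochastic model, the algorithm has no slack and retains the oracle's rate up to a logarithm and a sampling term.

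## 1 Introduction

Platforms repeatedly choose rankings, assortments and routes that serve several demographic groups at once. The choice that maximizes total engagement may serve some groups poorly, so a platform may also commit to a minimum reward for each group. The underlying problems are often NP-hard, which makes it desirable to add these commitments on top of an existing approximate learning algorithm.

[Golrezaei *et al.*, 2024] give such a reduction, for both full and bandit feedback. It assumes that each group's expected reward function never changes. A fair benchmark then meets its thresholds in expectation in every round, and their analysis depends on this. Under an adaptive adversary, the benchmark may serve one group early and another late, and the learner discovers too late which opportunities mattered. Vanishing regret and vanishing violation are in general incompatible in this setting [Mannor *et al.*, 2009]. This paper determines how much of the commitment can still be kept.

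### 1.1 Problem Formulation and Examples

Let $\mathcal C$ be a finite action set, and let $\mathcal F$ be a class of functions on $\mathcal C$ closed under nonnegative linear combinations. In round $t\in[T]$, the adversary fixes functions $f_t^1,\dots,f_t^L\in\mathcal F$ with values in $[0,1]$, and the learner simultaneously picks $x_t\in\mathcal C$. The learner then sees the functions (**full information**) or only the values $f_t^i(x_t)$ (**bandit information**). Write $F_t=\frac1L\sum_i f_t^i$ and $f(P)=\mathbb E_{x\sim P}f(x)$. Let $\mathcal H_t$ be the $\sigma$-field generated by the functions and actions before round $t$.

We consider two models, each with its own benchmark rewards $\mu_t^i(P)$.

1. **Adaptive model.** The functions depend arbitrarily on the past, and $\mu_t^i(P)=f_t^i(P)$.
2. **Stochastic model** [Golrezaei *et al.*, 2024]. There are fixed functions $f^i$ with $\mathbb E[f_t^i(x)\mid\mathcal H_t]=f^i(x)$, and $\mu_t^i(P)=f^i(P)$.

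The learner knows thresholds $\tau^i\in[0,1]$ and *floors* $\ell^i\in[0,\tau^i]$. The benchmark is

$$
\begin{aligned}
\mathrm{OPT}=\max_{P\in\Delta(\mathcal C)}\ &\frac1{LT}\sum_{t,i}\mu_t^i(P)\\
\text{s.t. }\ &\frac1T\sum_t\mu_t^i(P)\ge\tau^i\quad\forall i,\qquad \mu_t^i(P)\ge\ell^i\quad\forall i,t .
\end{aligned}\tag{1}
$$

The $\gamma$-average regret is $\gamma\,\mathrm{OPT}-\frac1T\sum_tF_t(x_t)$.

The floors let one theorem cover both models. With $\ell=0$ in the adaptive model, (1) is the best distribution that is fair in hindsight. With $\ell=\tau$ in the stochastic model, the floors are redundant, and (1) is the benchmark of [Golrezaei *et al.*, 2024] divided by $L$.

Put
$$\sigma^i=\frac{\tau^i-\ell^i}{1-\ell^i}.$$
If $\tau^i=1$, we take $\ell^i=1$ and $\sigma^i=0$, which does not change (1). We assume that $(1-\sigma^i)T$ is an integer. Lowering $\tau^i$ by less than $1/T$ achieves this.

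**The fairness curve.** For $N\ge1$, let $\psi_N(j)=jN^{-1/j}$ for integers $j\ge1$, and let $\psi_N(0)=\psi_N(-1)=0$. Extend $\psi_N$ to $[-1,\infty)$ by linear interpolation. The derivative of $xN^{-1/x}$ is $e^{-u}(1+u)$ with $u=(\ln N)/x$. It lies in $(0,1]$ and is nondecreasing in $x$, so $\psi_N$ is convex, nondecreasing and 1-Lipschitz. For $\sigma\in[0,1)$, define

$$\Gamma(\sigma,N)=(1-\sigma)\,\psi_N\!\Big(\frac{\sigma}{1-\sigma}\Big).$$

For $\sigma>0$, set $\varepsilon=1-\sigma$, $k=\lceil\sigma/\varepsilon\rceil$ and $r=1-k\varepsilon\in(0,\varepsilon]$. Then

$$\Gamma(\sigma,N)=r\,\psi_N(k)+(\varepsilon-r)\,\psi_N(k-1).\tag{2}$$

Thus $\Gamma(\sigma,N)=\sigma/N$ for $\sigma\le1/2$, and $\Gamma(\sigma,N)=\sigma N^{-1/k}$ for $\sigma=k/(k+1)$. Also, $\Gamma(\sigma,CN)\ge\Gamma(\sigma,N)/C$ for $C\ge1$.

**Running Examples.** We keep the two examples of [Golrezaei *et al.*, 2024].

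**Example 1 (Online Shortest Path).** Actions are source–sink paths, and each group's reward is additive over edges and scaled to $[0,1]$. Closures and seasonal traffic change which neighborhoods a route benefits.

**Example 2 (Online Submodular Maximization).** Actions are assortments of bounded size, and each group's market share is monotone submodular. Tastes may shift in response to past recommendations.

### 1.2 Our Contributions

- **A reduction for adaptive adversaries.** Theorem 1 applies to any $\gamma$-no-regret oracle, either kind of feedback, and unequal thresholds. It needs no strictly feasible action. With zero floors and regret allowance $\lambda$, group $i$ receives at least $\frac\gamma8\Gamma(\tau^i,L(1+1/\lambda))-o(1)$. For a common threshold $k/(k+1)$, the factor $1/8$ disappears.
- **Matching lower bounds.** Theorem 2 shows, for $\gamma=1$, that $\Gamma(\tau,L)$ is the right curve and that $(\lambda/L)^{1/k}$ is the right trade-off with regret. The exponent jumps at $\tau=\frac12,\frac23,\frac34,\dots$. For 64 groups and these three thresholds, the optimal fairness guarantees as $T\to\infty$ are exactly $\frac1{128}$, $\frac1{12}$ and $\frac3{16}$.
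- **No slack in the stochastic model.** The case $\ell=\tau$ of Theorem 1 removes the slack $\delta$ from the main theorem of [Golrezaei *et al.*, 2024]. Corollary 1 protects the groups in both models without being told which one holds.

The new ingredient is a *moving target*. In each round, the min player replaces a group's threshold by a target computed from an order statistic of that group's past multipliers.

## 2 Related Work

The closest work is [Golrezaei *et al.*, 2024], whose max-min game we build on. With online gradient descent as the min player, their theorem gives violation $\delta+o(1)$ and a regret term of order $1/(\delta\sqrt T)$. The best rate it provides for both at once is $T^{-1/4}$.

For general long-term constraints, [Castiglioni *et al.*, 2022] also use regret minimizers as black boxes. Without a feasibility margin, they obtain the rate $\tilde O(T^{-1/4})$ for stochastic constraints. For adversarial constraints, they obtain vanishing violation and a $\rho/(1+\rho)$ fraction of the optimum, provided that some strategy has margin $\rho>0$ in every round. [Bernasconi *et al.*, 2024] remove the need to know $\rho$. We assume no such margin.

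For convex problems, average regret $O(T^{-1/2})$ and violation $O(T^{-1/2}\log T)$ are achievable without a margin if the comparator is feasible in every round [Sinha and Vaze, 2024] or the constraints are i.i.d. [Yu *et al.*, 2026]. Our case $\ell=\tau$ is a black-box counterpart of these results, and we do not claim those rates as new. Our restarts follow the idea of doubling the dual scale, used for example by [Chzhen *et al.*, 2023].

For comparators that are fair only on average, two extremes were understood. Splitting the rounds at random among $L$ single-group learners gives each group about $\gamma\tau/L$, and the ratio $1/L$ is a known barrier for adversarial max-min allocation [Hajiaghayi *et al.*, 2022]. At the other extreme, the algorithm of [Kesselheim and Singla, 2020], applied to the costs $1-f_t^i$ with an exact learner, gives $1-O((1-\tau)\log L)$. That bound is vacuous for fixed $\tau$ and large $L$. Our curve covers the whole range between these extremes, and Theorem 1 controls the regret at the same time.

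Our target rule is related to one-way trading [El-Yaniv *et al.*, 2001]. Its design was guided by the sharp inequality $\mathbb E\max_{j\le k}X_j\le x+kx(1-x^{1/k})$ for a $[0,1]$-valued martingale $X_0,\dots,X_k$ of mean $x$ [Hill and Kertz, 1983], although our proofs do not use it. The lower bounds use nested sets, as in online load balancing [Azar *et al.*, 1995], and indistinguishable continuations, as in [Mannor *et al.*, 2009].

## 3 Our Algorithm and Theoretical Guarantees

We access the combinatorial problem only through the following oracle.

**Definition 1 ($\gamma$-no-regret Online Oracle).** *Let $\gamma\in(0,1]$, $R\ge0$ and $\xi\in(0,1)$. An algorithm $\mathcal Z$ is a $(\gamma,R,\xi)$-oracle if, for any adaptively chosen $g_1,\dots,g_T\in\mathcal F$ with values in $[0,1]$, with probability at least $1-\xi$,*
$$\gamma\max_{x\in\mathcal C}\sum_tg_t(x)-\sum_tg_t(x_t)\le R .$$

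**Remark 1.** By the Azuma–Hoeffding inequality, an oracle in the sense of [Golrezaei *et al.*, 2024] with average regret at most $R^{\mathcal Z}(T)$ satisfies Definition 1 with $R=TR^{\mathcal Z}(T)+\sqrt{T\ln(1/\xi)/2}$. The guarantee also holds for a run that is stopped early, since the remaining functions can be taken to be $0\in\mathcal F$.

Think of the multiplier $\alpha_t^i$ as the price of group $i$'s reward. The oracle competes with the benchmark's total *priced* reward, and the benchmark may collect its reward when prices are lowest. We therefore need targets that add up to a large amount but cost little more than the cheapest way to meet the threshold in hindsight.

Fix a regret allowance $\lambda>0$ and put $N=L(1+1/\lambda)$. Each group has its own copy of the next rule, so we omit the index $i$.

**Definition 2 (Target Rule).** *If $\sigma=0$, set $W=\infty$ and $z_t=\tau$ for all $t$. Otherwise, let $m=(1-\sigma)T$. The rule has parameters $a,c,Q,W$. It keeps a credit, initially $Q$, and $m$ slots, each initially holding $a$. It responds to a price $\alpha_t\in(0,W]$ as follows.*

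- *If $\alpha_t\le c$, the round is* cheap. *Let $u_t$ be the smaller of $1$ and the remaining credit, and subtract $u_t$ from the credit.*
- *Otherwise, take a slot holding the smallest value $b$. Let $u_t=\min\{1,b/\alpha_t\}$, and replace $b$ by $\max\{b,\alpha_t\}$.*

*The target is $z_t=\ell+(1-\ell)u_t$.*

Let $G=(1-\ell)\,\Gamma(\sigma,4N)$. The **default tuning** is
$$a=0,\qquad Q=T\,\Gamma(\sigma,4N),\qquad c=\frac{\lambda}{\gamma LG},\qquad W=4Nc=\frac{4(1+\lambda)}{\gamma G}.$$
When all groups have $\ell=0$ and $\tau=1-\varepsilon=k/(k+1)$ for one integer $k\ge1$, we may instead use the **sharp tuning**
$$c=Q=0,\qquad a=\frac{\lambda}{\gamma\varepsilon L},\qquad W=aN^{(k+1)/k}=\frac{(1+\lambda)N^{1/k}}{\gamma\varepsilon}.$$
If $\ell^i=\tau^i$ for all $i$, no tuning is needed, and we also allow $\lambda=0$. Finally, set
$$\mathcal E=2R+\sqrt{2T\ln(1/\xi)}+\sqrt{2T\ln(L+1)},\qquad J=\lceil\log_2(2(1+\lambda)T)\rceil,\qquad \eta=\sqrt{\frac{2\ln(L+1)}T}.$$

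---

**Algorithm 1: Moving-Target Algorithm**

**Input:** an oracle $\mathcal Z$, the thresholds and floors, $\lambda$, and $T$.

Initialize the target rules, which are never reset. For epochs $e=0,\dots,J-1$, do the following, stopping after round $T$.

1. Set $A=2^e$, $A^i=\min\{A,W^i\}$ and $D^i=0$. Start a fresh copy of $\mathcal Z$.
2. In the current round $t$, the min player sets
$$\alpha_t^i=A^i\cdot\frac{\exp(\eta A^iD^i/A)}{1+\sum_j\exp(\eta A^jD^j/A)}$$
and obtains $z_t^i$ from the target rule of group $i$.
3. The max player plays the action $x_t$ chosen by $\mathcal Z$.
4. The oracle receives $g_t=(F_t+\sum_i\alpha_t^if_t^i)/(1+A)$ under full information, or $g_t(x_t)$ under bandit information.
5. Update the deficits: $D^i\leftarrow D^i+\gamma z_t^i-f_t^i(x_t)$.
6. If some group with $W^i>A$ has $D^i\ge4\mathcal E$, the epoch is *completed*. Otherwise, return to step 2 for the next round.

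If all $J$ epochs are completed, *halt* and play arbitrarily in any remaining rounds.

---

With the slots stored in heaps, the min player needs $O(L\log T)$ operations per round.

**Theorem 1.** *Let $\mathcal Z$ be a $(\gamma,R,\xi)$-oracle. In either model, the following holds with probability at least $1-2J\xi$. If (1) is feasible, then Algorithm 1 does not halt, and:*

- *The $\gamma$-average regret satisfies*
$$\gamma\,\mathrm{OPT}-\frac1T\sum_tF_t(x_t)\le\lambda+\frac{\mathcal E}T.$$
- *With the default tuning, every group $i$ satisfies*
$$\frac1T\sum_tf_t^i(x_t)\ge\gamma\Big(\ell^i+\frac{1-\ell^i}2\,\Gamma(\sigma^i,4N)\Big)-\frac{9J\mathcal E}T,$$
*where the $\Gamma$ term is zero if $\sigma^i=0$.*
- *With the sharp tuning, every group $i$ satisfies*
$$\frac1T\sum_tf_t^i(x_t)\ge\gamma\,\tau N^{-1/k}-\frac{9J\mathcal E}T.$$

The proof rests on two deterministic properties of the target rule.

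**Lemma 1.** *For any prices in $(0,W]$, the following hold.*

*(i) If $\mu_1,\dots,\mu_T\in[\ell,1]$ and $\sum_t\mu_t\ge\tau T$, then for every $s\le T$,*
$$\sum_{t\le s}\alpha_t(z_t-\mu_t)\le\frac{\lambda T}{\gamma L}.$$

*(ii) The sum $\sum_{t\le T}z_t$ is at least $T(\ell+G)$ with the default tuning, and at least $TN^{-1/k}$ with the sharp tuning.*

*Proof.* If $\sigma=0$, then $z_t=\ell\le\mu_t$ and $G=0$, so both parts hold. Assume $\sigma>0$.

(i) Let $\nu_t=(\mu_t-\ell)/(1-\ell)\in[0,1]$. Then $\sum_t(1-\nu_t)\le m$ and $z_t-\mu_t=(1-\ell)(u_t-\nu_t)$.

Let $I$ be the set of non-cheap rounds up to $s$, and let $B$ be the sum of the slots after round $s$. For $t\in I$, the quantity $\alpha_tu_t=\min\{\alpha_t,b\}$ equals $\alpha_t$ minus the increase in the sum of the slots. Hence
$$\sum_{t\in I}\alpha_tu_t=\sum_{t\in I}\alpha_t-B+ma .$$
The slots hold the $m$ largest numbers among $(\alpha_t)_{t\in I}$ and $m$ copies of $a$. The weights $1-\nu_t$ lie in $[0,1]$ and sum to at most $m$, so $B\ge\sum_{t\in I}\alpha_t(1-\nu_t)$. It follows that $\sum_{t\in I}\alpha_t(u_t-\nu_t)\le ma$.

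The cheap rounds contribute at most $cQ$ to $\sum_t\alpha_t(u_t-\nu_t)$. Both tunings satisfy $(1-\ell)(ma+cQ)=\lambda T/(\gamma L)$, which proves (i).

(ii) In a non-cheap round, $u_t$ is the old value of the chosen slot divided by its new value. Products of the $u_t$ therefore telescope within each slot.

With the sharp tuning, no round is cheap. Each slot starts at $a$ and never exceeds $W$, so $\prod_tu_t\ge(a/W)^m$. The AM–GM inequality gives
$$\sum_tu_t\ge T(a/W)^{m/T}=TN^{-1/k}.$$

With the default tuning, we must show that $\sum_tu_t\ge Q$. This is immediate if the credit runs out. Otherwise every cheap round has $u_t=1$. Let $n$ be the number of cheap rounds.

Consider a slot chosen $j\ge2$ times. After its first use it holds more than $c$, so the other $j-1$ values of $u_t$ have product at least $c/W=1/(4N)$. By AM–GM, their sum is at least $\psi_{4N}(j-1)$. This lower bound also holds for $j\in\{0,1\}$, where it is zero. The $m$ slots are chosen $T-n$ times in total. Convexity and the Lipschitz property give
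$$\sum_tu_t\ge n+m\,\psi_{4N}\Big(\frac{T-n}m-1\Big)\ge m\,\psi_{4N}\Big(\frac Tm-1\Big)=Q.\qquad\square$$

*Proof of Theorem 1.* Let $P$ be optimal in (1). In the stochastic model, fix $P$ before the game. Write $\mu_t^i=\mu_t^i(P)$, $\bar\mu_t=\frac1L\sum_i\mu_t^i$ and $y_t^i=f_t^i(x_t)$. Let $I_e$ be the rounds of epoch $e$, and let $A_e^i$ and $D_e^i$ be the values of $A^i$ and $D^i$ at its end. Define
$$M_e=\max\{0,\max_iA_e^iD_e^i\},\qquad M=\sum_eM_e .$$
Every completed epoch has $M_e\ge4\mathcal E\,2^e$.

**The max player.** In epoch $e$ we have $\sum_i\alpha_t^i\le2^e$, so $g_t$ belongs to $\mathcal F$ and takes values in $[0,1]$. With probability at least $1-J\xi$, the oracle's guarantee holds in every epoch. It then holds against all distributions simultaneously, including a $P$ chosen in hindsight.

In the stochastic model, $\alpha_t$ and the event $\{t\in I_e\}$ are $\mathcal H_t$-measurable. By Azuma–Hoeffding, with probability at least $1-J\xi$, every epoch satisfies
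$$\sum_{t\in I_e}\big(\mathbb E[g_t(P)\mid\mathcal H_t]-g_t(P)\big)\le\sqrt{T\ln(1/\xi)/2}.$$
We work on these events. Since $1+2^e\le2\cdot2^e$, in both models we get
$$\sum_{t\in I_e}\big(F_t(x_t)+\langle\alpha_t,y_t\rangle\big)\ge\gamma\sum_{t\in I_e}\big(\bar\mu_t+\langle\alpha_t,\mu_t\rangle\big)-2^e\Big(2R+\sqrt{2T\ln(1/\xi)}\Big).\tag{3}$$

**The min player.** Step 2 runs exponential weights on $L+1$ experts. One expert always gains $0$, and expert $i$ gains $(A^i/A)(\gamma z_t^i-y_t^i)\in[-1,1]$. For any sequence of at most $T$ such gain vectors, the regret is at most $\ln(L+1)/\eta+\eta T/2$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled]. This bound is deterministic, so it remains valid although $z_t$ depends on $\alpha_t$. Multiplying by $2^e$ gives
$$\sum_{t\in I_e}\langle\alpha_t,\gamma z_t-y_t\rangle\ge M_e-2^e\sqrt{2T\ln(L+1)}.\tag{4}$$

**Combining the players.** Suppose that epochs $0,\dots,h$ are started and that they cover rounds $1,\dots,s$. Add (3) and (4), sum over the epochs, and apply Lemma 1(i) to each group. This yields
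$$X:=\sum_{t\le s}\big(F_t(x_t)-\gamma\bar\mu_t\big)+\lambda T\ \ge\ M-\mathcal E\sum_{e\le h}2^e.\tag{5}$$
All epochs $e<h$ are completed, so
$$\mathcal E\sum_{e\le h}2^e=\mathcal E+2\mathcal E\sum_{e<h}2^e\le\mathcal E+M/2 .$$
Therefore
$$M/2-\mathcal E\le X\le(1+\lambda)T.\tag{6}$$
If the algorithm halted, then, using $\mathcal E>1$,
$$M\ge4\mathcal E(2^J-1)\ge4\mathcal E(1+\lambda)T>2(1+\lambda)T+2\mathcal E ,$$
which contradicts (6). So it does not halt, and $s=T$. The inequality $X\ge-\mathcal E$ from (6) is now the regret bound.

**Fairness.** If $W^i>2^e$, step 6 ensures that $D_e^i\le4\mathcal E+1\le5\mathcal E$. Otherwise $A_e^i=W^i$, and $D_e^i\le M_e/W^i$. Summing over the epochs,
$$\sum_ty_t^i\ge\gamma\sum_tz_t^i-5J\mathcal E-M/W^i.\tag{7}$$

With the default tuning, (6) and $W^i\ge4$ give $M/W^i\le\gamma G^iT/2+\mathcal E/2$. This also holds when $W^i=\infty$. Substituting this bound and Lemma 1(ii) into (7) proves the second claim.

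With the sharp tuning, all groups have the same cap $W\ge1$. An epoch can be completed only if $2^e<W$, so $\sum_{e\le h}2^e\le4W$. Then (5) gives
$$M/W\le(1+\lambda)T/W+4\mathcal E=\gamma\varepsilon TN^{-1/k}+4\mathcal E .$$
By (7) and Lemma 1(ii), $\sum_ty_t^i\ge\gamma(1-\varepsilon)TN^{-1/k}-9J\mathcal E$. This is the third claim. $\square$

**Remark 2 (Three Special Cases).**

- In the stochastic model, take $\ell=\tau$ and $\lambda=0$. The regret is at most $\mathcal E/T$, and group $i$ receives at least $\gamma\tau^i-O(\mathcal E\log T/T)$.
- In the adaptive model, take zero floors, a common threshold and $0<\lambda\le1$. By (2), every group receives at least $\frac{\gamma rk}2(\lambda/(8L))^{1/k}-O(\mathcal E\log T/T)$.
- If regret is of no concern, take $\lambda=T$. The sharp tuning gives every group $\gamma\tau L^{-1/k}-O(\mathcal E\log T/T)$. Since $\tau L^{-1/k}\ge1-(1-\tau)(1+\ln L)$, this includes the logarithmic regime of [Kesselheim and Singla, 2020].

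**Remark 3 (Running Examples).** The full-information oracles used by [Golrezaei *et al.*, 2024] have $R=\tilde O(\sqrt T)$, with $\gamma=1$ in Example 1 and $\gamma=1-1/e$ in Example 2. All error terms in Theorem 1 are then $\tilde O(T^{-1/2})$. A bandit oracle with $R=\tilde O(T^{2/3})$ gives error terms $\tilde O(T^{-1/3})$.

The learner need not know which model it faces.

**Corollary 1.** *Fix $\lambda>0$, take zero floors in (1), and let $\bar\tau=\frac1L\sum_i\tau^i$. There is a single algorithm for which, with probability at least $1-2J\xi$, the following hold whenever (1) is feasible.*

- *In the stochastic model, the $\gamma$-average regret is at most $\mathcal E/T$, and group $i$ has average reward at least $\gamma\tau^i-9J\mathcal E/T$.*
- *In the adaptive model, group $i$ has average reward at least*
$$\gamma\min\{(\tau^i)^2,\tfrac12\Gamma(\tau^i,4N)\}-14J\mathcal E/T,$$
*and $\frac1T\sum_tF_t(x_t)\ge\gamma\bar\tau\,\mathrm{OPT}-\lambda-6J\mathcal E/T$.*

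*Proof.* Run Algorithm 1 with $\ell=\tau$ and allowance $0$. If it halts after round $s<T$, run it again on the remaining rounds with the default tuning, allowance $\lambda$, and thresholds $(1-m^i/(T-s))^+$, where $m^i=(1-\tau^i)T$. The second run uses zero floors, subject to our convention for thresholds equal to 1. If there is no second run, put $s=T$.

The stochastic claim is Theorem 1 for the first run. In the adaptive model, step 6 alone guarantees that the first run gives group $i$ at least $\gamma\tau^is-5J\mathcal E$. An optimal $P$ satisfies $\sum_t(1-f_t^i(P))\le m^i$, so it is feasible for the second run. We apply Theorem 1 to that run, conditionally on the first.

A group with $\tau^i=1$ receives at least $\gamma T-14J\mathcal E$ in total. Any other group receives at least $\gamma\phi-14J\mathcal E$, where
$$\phi=\tau^is+\frac{m^i}2\,\psi_{4N}\Big(\frac{T-s}{m^i}-1\Big).$$
If $\tau^i\ge1/2$, the Lipschitz property gives $\phi\ge\frac T2\Gamma(\tau^i,4N)$. If $\tau^i<1/2$, then
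$$\phi=\tau^is+\frac{(\tau^iT-s)^+}{8N}\ge\tau^iT\min\Big\{\tau^i,\frac1{8N}\Big\},$$
which is the claimed bound.

For the objective, the first run earns at least $\gamma\bar\tau s-5J\mathcal E$, and $s\ge\sum_{t\le s}F_t(P)$. The second earns at least $\gamma\sum_{t>s}F_t(P)-\lambda T-\mathcal E$. Adding the two bounds completes the proof. $\square$

## 4 Lower Bounds

The instances below are chosen obliviously and give the learner full information. Their action sets do not grow with $T$, so exponential weights is an oracle for them with $\gamma=1$ and $R=\tilde O(\sqrt T)$. The bounds hold for all learners, whether or not they use an oracle.

**Theorem 2.** *Consider the adaptive model with $L\ge2$, zero floors and a common threshold $\tau\in(0,1)$. Let $\varepsilon=1-\tau$ and $k=\lceil\tau/\varepsilon\rceil$, and let $m=\varepsilon T$ be an integer.*

*(a) Every learner has a feasible instance on which some group's expected average reward is at most $\kappa\,\Gamma(\tau,L)$, where $\kappa=\min\{2,(1-L^{-1/k})^{-1}\}$. One can take $\kappa=1$ if $\tau\le1/2$, or if $\tau=k/(k+1)$ and $L$ is a $k$-th power.*

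*(b) Let $L\ge3/\varepsilon$ and $\lambda>0$. Suppose that a learner has expected 1-average regret at most $\lambda$ on every feasible instance. Then on some feasible instance, some group's expected average reward is at most $288(k+1)(\lambda/L)^{1/k}$.*

*(c) Let $\tau\le1/2$. Suppose that a learner gives every group expected average reward $\tau-o(1)$ on each feasible time-invariant instance. Then on some feasible instance, it gives some group at most $\tau^2+o(1)$ in expectation.*

*Proof.* **(a)** Let $r=1-k\varepsilon$, so that $T=km+rT$. Write each $t\in[T]$ as $jm+s$ with $s\in[m]$, and define
$$n_t=\begin{cases}\lfloor L^{1-j/k}\rfloor&\text{if }s\le rT\quad(0\le j\le k),\\ \lfloor L^{1-j/(k-1)}\rfloor&\text{if }s>rT\quad(0\le j\le k-1).\end{cases}$$
When $k=1$, the second line is read as $1$. Put $n_t=0$ for $t>T$. The sequence is nonincreasing. For $k=1$ this is clear, and for $k\ge2$ it follows from $j/k\le j/(k-1)\le(j+1)/k$ for $j\le k-1$.

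Actions are rankings of the groups. Draw a secret ranking $x^\star$ uniformly at random. A group is *active* in round $t$ if its position in $x^\star$ is at most $n_t$. An inactive group receives $1$ from every action. An active group receives $1$ from action $x$ if its position in $x$ is at most $n_{t+m}$, and $0$ otherwise.

Under $x^\star$, the group in position $p$ receives $0$ only when $n_{t+m}<p\le n_t$. This happens in at most $m$ rounds, so the instance is feasible.

The functions through round $t$ depend on $x^\star$ only through the active sets so far. Given those sets, the top group of $x^\star$ is uniform among the $n_t$ active groups. Its expected reward in round $t$ is thus at most $n_{t+m}/n_t$.

Each nonzero ratio has denominator $\lfloor y\rfloor$ for some $y\ge L^{1/k}$, and $\lfloor y\rfloor\ge\max\{y/2,y-1\}\ge y/\kappa$. Summing separately for each $s$ and using (2),
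$$\sum_{t\le T}\frac{n_{t+m}}{n_t}\le\kappa\big(rT\,\psi_L(k)+(\varepsilon-r)T\,\psi_L(k-1)\big)=\kappa T\,\Gamma(\tau,L).$$
Some fixed $x^\star$ therefore satisfies the bound. In the two special cases no rounding occurs, so $\kappa=1$ suffices.

**(b)** Let $K=\lfloor\varepsilon L/3\rfloor\ge\varepsilon L/6$, and set
$$\lambda'=\min\Big\{1,\frac{\lambda L}{\varepsilon K}\Big\},\qquad d=\lfloor(K/\lambda')^{1/k}\rfloor\ge1 .$$
For $0\le j\le k$, put $n_j=\min\{K,d^{k-j}\}$ and $q_j=n_j/d^{k-j}$. Then $\lambda'\le q_0\le\dots\le q_k=1$ and $n_k=1$.

Draw a uniformly random chain $[n_0]=S_0\supseteq\dots\supseteq S_k$ with $|S_j|=n_j$. An action is a tuple $(X_1,\dots,X_k)$ with $X_j\subseteq[K]$ and $|X_j|\le n_j$. There are $k$ phases of $m$ rounds each. In phase $j$:

- a group $i\in S_{j-1}$ receives $\mathbf 1[i\in X_j]$;
- every other group in $[K]$ receives $1$;
- each of the remaining $L-K$ groups receives $1$ if $X_j=\emptyset$, and otherwise receives
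$$1-\frac{|X_j\cap S_{j-1}|+Kq_j}{L-K}\ \ge\ 1-\frac{2K}{L-K}\ \ge\ \tau .$$

In the last $T-km\le m$ rounds, the group in $S_k$ receives $0$ and all others receive $1$. The action $(S_1,\dots,S_k)$ is feasible, because it gives each group in $[K]$ reward $0$ in at most $m$ rounds.

The total reward per round in phase $j$ is $L-n_{j-1}-Kq_j\mathbf 1[X_j\ne\emptyset]$. Let $p_j$ be the expected fraction of phase $j$ in which the learner plays $X_j\neq\emptyset$.

Consider the modified instance in which all rewards equal $1$ after phase $j$. The value of $p_j$ is the same there, and the action $(S_1,\dots,S_{j-1},\emptyset,\dots,\emptyset)$ is feasible. The regret assumption, averaged over the chain, gives
$$\frac{\varepsilon K}L\Big(q_jp_j-\sum_{l=1}^{j-1}q_l\Big)\le\lambda .$$
If $\lambda'<1$, this implies $q_jp_j\le(j-1)q_{j-1}+\lambda'\le jq_{j-1}$. If $\lambda'=1$, every $q_l$ equals $1$, and $q_jp_j\le jq_{j-1}$ holds trivially.

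Return to the original instance. Given the history in phase $j$, the group in $S_k$ is uniform on $S_{j-1}$. Its expected average reward is therefore at most
$$\varepsilon\sum_{j=1}^kp_j\frac{n_j}{n_{j-1}}=\frac\varepsilon d\sum_{j=1}^k\frac{p_jq_j}{q_{j-1}}\le\frac{\varepsilon k(k+1)}{2d}\le\frac{k+1}{2d}.$$
Now $2d\ge(K/\lambda')^{1/k}\ge(\varepsilon^3L/(36\lambda))^{1/k}$. Since $\varepsilon\ge1/(k+1)$, we have $(36/\varepsilon^3)^{1/k}\le288$. Fixing a suitable chain proves (b).

**(c)** There are two actions. Action $x$ gives every group $\tau$. Action $x'$ gives group 1 reward $1$ and all other groups $0$. If these rewards persist, the guarantee for group 2 forces the expected number of plays of $x'$ to be $o(T)$.

Now change the rewards after round $\tau T$, so that every action gives group 1 reward $0$ and all other groups $1$. Action $x'$ is feasible, because $1-\tau\ge\tau$. The learner behaves as before in the first $\tau T$ rounds, so group 1 receives at most $\tau^2T+o(T)$ in expectation. $\square$

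Applying the map $f\mapsto\ell+(1-\ell)f$ to the construction in (a), built for threshold $\sigma$, gives the upper limit $\ell+2(1-\ell)\Gamma(\sigma,L)$ for a common floor $\ell<\tau$. So for $\gamma=1$ and $\lambda\ge1$, the gain over the floor in Theorem 1 is optimal within an absolute constant. Parts (a) and (c) show the same for the fairness guarantee of Corollary 1 with a common threshold.

## 5 Discussion

The oracle that suffices for stochastic rewards also suffices against an adaptive adversary, once fixed thresholds are replaced by moving targets. The guarantee is necessarily weaker, and the integer $\lceil\tau/(1-\tau)\rceil$ governs the loss. Roughly, it counts how many times the adversary can narrow down the set of groups at risk while a fair benchmark still exists.

Three questions remain. First, our constant is exact only at the thresholds $k/(k+1)$, for $L$ a $k$-th power or $L\to\infty$. Elsewhere our bounds differ by a constant factor, which depends on $\tau$ in the trade-off with regret. Second, the lower bounds concern exact oracles, so we have not shown that the dependence on $\gamma$ is optimal. Third, we do not know whether a black-box reduction can avoid the factor $\log T$ in the fairness error.
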